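\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\E{\mathbf{E}}
\def\R{\mathbf{R}}
\def\Z{\mathbf{Z}}
\def\1{\mathbf{1}}
\def\TC{\mathcal{T}}
\def\NC{\mathcal{N}}
\def\be{\beta}
\def\ep{\epsilon}
\def\de{\delta}
\def\ga{\gamma}
\def\ka{\varkappa}
\def\la{\lambda}
\def\om{\omega}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\title{Hedging through extreme risk-neutral laws: a criterion for nonlinear markets,
a sharp bound on transaction costs, and sub-modular payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kolokoltsov showed that the hedge price of a rainbow option is a maximum over extreme
risk-neutral laws. He extended this formula to nonlinear transaction costs, under a bound that decays
exponentially with the number of periods. We consider a finite event tree on which the trading loss is any
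function of the path and of the portfolios held along it, and assume that claims can be replicated in complete
submarkets. We prove that the formula holds for all claims and subgames, with optimal hedges exact under the
maximizing laws, if and only if no strategy is an arbitrage relative to another under an extreme law.
No convexity, continuity or general position is required. In a multiplicative model with finitely many jumps this
gives the formula for all costs, possibly non-convex and history dependent, whose marginal rate is below an
explicit constant independent of the horizon. The constant is positive for jumps in general position and cannot be
increased. We also show that the frictionless Bellman operator for $J$ binomial assets preserves sub-modularity on
the price lattice exactly when $J\le 3$ or the risk-neutral probabilities of an upward move sum to at most $1$
or at least $J-1$.
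\end{abstract}

\section{Introduction}
\label{secintr}

Let $\xi_1,\dots,\xi_k\in\R^J$ be price jumps whose convex hull has the origin as an interior point.
The central result of Kolokoltsov \cite[Theorems 3.2, 4.2 and 6.1]{Ko11} is the formula
\begin{equation}
\label{eqlinear}
\min_{\ga\in\R^J}\max_i\,[f(\xi_i)-(\xi_i,\ga)]=\max_I \E_I f(\xi),
\end{equation}
where $\E_I$ runs over the extreme risk-neutral laws on the jumps. It turns the hedging of a rainbow option into a
maximum over a finite set. Its nonlinear version, Theorem 5.2 of \cite{Ko11}, allows $f$ to depend on $\ga$,
if the jumps are in general position and the Lipschitz constant in $\ga$ is small.
The iteration of this version \cite[Theorem 8.1]{Ko11} covers transaction costs of rate $\be$ over $n$ periods when
\begin{equation}
\label{eqoldbound}
\be<C\left(\frac{\min_j d_j}{\max_j u_j}\right)^n.
\end{equation}
Here $d_j<u_j$ are the extreme growth factors of the $j$th stock, and $C$ does not depend on $n$.
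Thus every positive cost rate is excluded once the horizon is long enough.

Our main result, Theorem \ref{thmain}, replaces the smallness assumption by an exact criterion.
The trading loss may be any function of the price path and of the portfolios held along it, and early exercise
is allowed. Suppose that claims can be replicated in all complete submarkets.
If no strategy is an arbitrage relative to another under an extreme law, then the hedge price is the largest
of the replication prices under these laws, and optimal hedges are exact under each maximizing law.
Conversely, if this conclusion holds for all claims and subgames, there is no such arbitrage.

For a market with finitely many vectors of growth factors $\zeta_i$ and interest factor $\rho$,
we deduce that \eqref{eqoldbound} can be replaced by $\be<\be_*$, where
\begin{equation}
\label{eqbetastar}
\be_*=\min_I\,\min_{\om\ne0}\,\max_{i\in I}\,
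\frac{(\om,\zeta_i-\rho\1)}{\sum_j|\om^j|(\zeta_i^j+\rho)}
\end{equation}
and $I$ runs over the supports of the extreme risk-neutral laws.
Here $\be$ bounds the marginal cost per unit of money traded. The costs need not be convex, and may depend on all earlier
trades. The number $\be_*$ depends neither on the horizon nor on the initial prices,
and for $\be>\be_*$ the conclusion fails already for proportional costs.
We also find the best Lipschitz constant in Theorem 5.2 of \cite{Ko11}.

A second obstacle to iterating \eqref{eqlinear} appears without any friction. For three stocks and a sub-modular
payoff, the maximum reduces to at most three terms \cite{HuKo}, \cite[Section 7]{Ko11}.
It is left open in \cite{Ko11} how to use this for more than one period, since sub-modularity seemed to be lost.
We show that it is preserved on the price lattice, which is all that the iteration needs.
We also determine all parameters for which this happens with more stocks.

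The results have the following limits. The tree is finite, and the interval model is reached only for convex
payoffs and proportional costs. The loss may not depend on the initial capital, so that different borrowing and lending
rates are not covered. Finally, $\be_*=0$ if $\rho\1$ lies in the convex hull of $J$ of the vectors $\zeta_i$.

Section \ref{secgame} describes the game and states the main theorem. Section \ref{secminmax} treats an abstract
minmax problem and uses no financial notions. In Section \ref{secback} it is applied to prove the main theorem.
Sections \ref{seccosts} and \ref{secsub} deal with transaction costs and sub-modular payoffs.

We turn to earlier work. Formula \eqref{eqlinear} is an instance of linear programming duality.
It was developed for multinomial games in \cite{NKTT} and \cite{MT}.
Multi-period formulas for super-modular payoffs are given in \cite{MT} and \cite{KLS}, and for sub-modular
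payoffs on two stocks in \cite{Ko98} and \cite{MT}.
For convex transaction costs of any size there is a duality theory, in which one maximizes over a continuum of
auxiliary price processes as well as over laws; see \cite{JK}, \cite{BDG}, and \cite{LR} for algorithms.
This theory rests on convexity. Non-convex costs are treated by dynamic programming in \cite{LV}, and
concave costs appear in \cite{St00}. For one binomial stock, the optimality of replication under small proportional
costs is classical \cite{BLPS}, \cite{Ku}, \cite{St97}, \cite{Ru}. Comparison properties similar to ours
underlie nonlinear pricing in continuous time, see e.g.\ \cite{GQS}.
We know of no earlier criterion for the finite formula in an incomplete market with general frictions, nor of an
earlier determination of the bound \eqref{eqbetastar} for several stocks.

Our proof borrows two classical devices. One is the exchange method of Chebyshev approximation, a theory that was extended to nonlinear
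families by Motzkin \cite{Mo} and Tornheim \cite{To}. The other is the lexicographic rule of Dantzig, Orden and Wolfe
\cite{DOW}. The point is that the exchanges can be steered by the linear geometry of the jumps alone,
although the functions being equalized have no linear structure. The counterexample in Section \ref{secsub} uses
the rank function of the V\'amos matroid \cite{Ox}.

{\bf Notations.} We write $(x,y)$ for the scalar product, $|x|$ for the Euclidean norm, $|x|_1=\sum_j|x^j|$, and
$x\circ y$ for the coordinate-wise product. The vector $\1$ has all coordinates equal to $1$, and
$e_1,\dots,e_J$ is the standard basis.

\section{Hedging with frictions as a game against Nature}
\label{secgame}

Let $\xi_1,\dots,\xi_k\in\R^J$, not necessarily distinct, have the origin in the interior of their convex hull.
A probability law $p$ on $\{1,\dots,k\}$ is {\it risk-neutral} if $\sum_i p_i\xi_i=0$. These laws form a polytope.
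We call $I\subset\{1,\dots,k\}$ {\it eligible} if it is the support of an extreme point of this polytope, and
write $\E_I$ for the corresponding expectation. Equivalently, the vectors $\xi_i$, $i\in I$, are affinely independent and the origin
is a convex combination of them with positive weights.

A {\it base} is a set of $J+1$ indices whose vectors are affinely independent and contain the origin in their
convex hull, possibly on its boundary. Each base contains an eligible set, and each eligible set extends to a base.

The market is a finite rooted tree. A non-terminal node $\nu$ has successors $\nu i$, $i=1,\dots,k_\nu$.
They carry jumps $\xi_{\nu i}=S_{\nu i}-S_\nu$ of the discounted price vector, and the origin is interior to the convex
hull of these jumps. All terminal nodes, and possibly some others, are {\it exercise nodes}.
A {\it payoff} is a real function $f$ on the exercise nodes, expressed in discounted units.

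A {\it strategy} $\ga$ assigns to each non-terminal node a control $\ga_\nu$ from a non-empty set $\Gamma$.
If the claim is exercised at $e$, the investor pays $f(e)$ and bears a trading loss $L(e,\ga)$.
This loss is an arbitrary real function of the controls used strictly before $e$. The {\it hedge price} is
\[
H(f)=\inf_\ga\max_e\,[f(e)+L(e,\ga)],
\]
and a strategy attaining the infimum is called {\it optimal}. Fixing a node and the controls used before it defines a
{\it subgame}, which is a game of the same kind.

Starting from the root, let us decide at each node reached either to stop, if it is an exercise node, or to continue
according to an extreme risk-neutral law. This produces a probability $Q$ on the exercise nodes, which we call an
{\it extreme law}. There are finitely many of them. If we continue instead to all successors in a chosen base, we
obtain a {\it complete submarket}. The support of an extreme law is always contained in the set of end nodes of
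some complete submarket.

A pair $(x,\ga)$ {\it replicates} $f$ on a set $E$ if $f(e)+L(e,\ga)=x$ for all $e\in E$.
We shall use two conditions, each of them required in every subgame.

\medskip
(C) Every payoff can be replicated on the end nodes of every complete submarket.

(N) If $Q$ is an extreme law and $L(\cdot,\ga')\le L(\cdot,\ga)$ on $\supp Q$, then
$L(\cdot,\ga')=L(\cdot,\ga)$ on $\supp Q$.
\medskip

Condition (N) says that $\ga'$ cannot be an arbitrage relative to $\ga$ under $Q$.

\begin{theorem}
\label{thmain}
Assume (C). Then (N) holds if and only if the following statements hold in every subgame and for every payoff $f$.

(i) For each extreme law $Q$, all pairs $(x,\ga^Q)$ replicating $f$ on $\supp Q$ have the same capital $x=R_Q(f)$.

(ii) An optimal strategy exists, and
\begin{equation}
\label{eqmain}
H(f)=\max_Q R_Q(f)=\max_Q\E_Q\,[f+L(\cdot,\ga^Q)].
\end{equation}

(iii) Every optimal strategy, started from $H(f)$, replicates $f$ on the support of every maximizing $Q$.
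\end{theorem}

Without frictions, $\Gamma=\R^J$ and $L$ is minus the sum of the gains $(\ga_\nu,\xi_{\nu i})$ along the path.
Then (C) is linear algebra, and (N) holds because $\E_Q L$ does not depend on the strategy.
In the original game $R_Q(f)=\E_Q f$, so that \eqref{eqmain} becomes \eqref{eqlinear} and its iterations.

\begin{remark}
It is not enough to forbid improvements that are strict on the whole of $\supp Q$.
Take one period, $J=1$, the jumps $-1,1,2$, and the respective losses $0,\ga,-\ga$ with $\ga\in\R$.
Condition (C) holds and no such strict improvement exists. But the payoff $(0,1,1)$ has hedge price $1$,
while both replication prices are $0$.
\end{remark}

\section{The underlying minmax problem}
\label{secminmax}

In this section $\Gamma$ is any non-empty set and $F_1,\dots,F_k$ are any real functions on it.
We say that $\ga$ {\it equalizes} a set of indices $I$ if the numbers $F_i(\ga)$, $i\in I$, coincide.

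\begin{theorem}
\label{thminmax}
Let $\xi_1,\dots,\xi_k\in\R^J$, not necessarily distinct, have the origin in the interior of their convex hull.
Assume that

(a) every base is equalized by some $\ga$;

(b) if $I$ is eligible and $F_i(\ga')\le F_i(\ga)$ for all $i\in I$, then equality holds for all $i\in I$.

Then for each eligible $I$ the common value $v_I$ of the functions $F_i$, $i\in I$, is the same at all points equalizing $I$, and
\begin{equation}
\label{eqminmax}
\min_{\ga\in\Gamma}\max_i F_i(\ga)=\max_I v_I,
\end{equation}
where the minimum is attained.
\end{theorem}

\begin{proof}
An eligible set $I$ extends to a base, so it has an equalizing point, with common value $v$, say.
By (b), $\max_{i\in I}F_i(\ga)\ge v$ for every $\ga$. Hence $v_I$ is well defined, and the left side of
\eqref{eqminmax} is at least the right side. It remains to find a base $B$ and a point equalizing it at which
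no $F_j$ exceeds the common value.

{\it Step 1: a perturbation of the origin.} For $l=0,\dots,k$ put
\[
w_l=-\sum_{j=1}^l\ep^j\xi_j,
\]
so that $w_0=0$. Let $B$ be a set of $J+1$ indices with affinely independent vectors, and let $\la_i^B$, $i\in B$,
be the barycentric coordinates of its simplex. Each $\la_i^B(w_k)$ is a polynomial in $\ep$.
It is not the zero polynomial, because $\la_i^B$ is a non-constant affine function and the $\xi_j$ span $\R^J$.
Its truncation at degree $l$ is $\la_i^B(w_l)$.

Fix $\ep>0$ so small that $w_k$ lies in the convex hull of all the $\xi_j$, and each non-zero polynomial
$\la_i^B(w_l)$ has the sign of its lowest non-zero coefficient. Call $B$ {\it good} if its simplex contains $w_k$.
Good sets exist by Carath\'eodory's theorem.

If $B$ is good, each polynomial $\la_i^B(w_k)$ has a positive lowest coefficient. Its truncations are therefore
non-negative, so the simplex of $B$ contains every $w_l$. The case $l=0$ shows that $B$ is a base.
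For $l\ge1$ we obtain a relation with non-negative coefficients,
\[
\sum_{i\in B}\la_i^B(w_l)\xi_i+\sum_{j=1}^l\ep^j\xi_j=0.
\]
After normalization it is a risk-neutral law that charges $l$. Writing it as a mixture of extreme ones, we find
an eligible set $I_l$ such that
\begin{equation}
\label{eqIl}
l\in I_l\subset B\cup\{1,\dots,l\}.
\end{equation}

{\it Step 2: the exchange.} If $B$ is good and $j\notin B$, there is a good $B'\subset B\cup\{j\}$ containing $j$.
Indeed,
\[
w_k=t\xi_j+\sum_{i\in B}\big(\la_i^B(w_k)-t\la_i^B(\xi_j)\big)\xi_i,
\]
and the coefficients sum to one. Increase $t$ from zero until one of the coefficients in the sum vanishes.
This happens at an index $i_0$ with $\la_{i_0}^B(\xi_j)>0$. Replacing $i_0$ by $j$ preserves affine independence
and gives $B'$.

{\it Step 3: the choice of the base.} For each good $B$ fix an equalizing point $\ga_B$, with common value $v_B$.
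Choose $B$ for which the vector
\[
(v_B,F_1(\ga_B),\dots,F_k(\ga_B))
\]
is lexicographically largest. Suppose that $F_j(\ga_B)>v_B$ for some $j$. Take $B'$ from Step 2 and put
$D_i=F_i(\ga_B)-F_i(\ga_{B'})$ for $i=1,\dots,k$. Since $B'\subset B\cup\{j\}$, we have
\[
D_i\ge v_B-v_{B'}\ge0\quad (i\in B'),\qquad D_j>0.
\]
The base $B'$ contains an eligible set, on which the $D_i$ vanish by (b). Hence $v_B=v_{B'}$.
Let $l$ be the least index with $D_l\ne0$. By the choice of $B$, $D_l>0$.
Thus $D_i\ge0$ on $B'\cup\{1,\dots,l\}$, with strict inequality at $l$.
This contradicts (b) for the set $I_l$ given by \eqref{eqIl} with $B'$ in place of $B$.

Consequently $\max_iF_i(\ga_B)=v_B$, and $v_B=v_I$ for an eligible $I\subset B$.
\end{proof}

Repeated vectors are allowed in this theorem. This is what makes the passage to many periods possible.

\section{Back to the multi-period game}
\label{secback}

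\begin{proof}[Proof of Theorem \ref{thmain}]
Suppose first that (i)--(iii) hold, and that $L(\cdot,\ga')\le L(\cdot,\ga)$ on $\supp Q$ in some subgame.
Put $f=-L(\cdot,\ga)$ on $\supp Q$ and $f=-L(\cdot,\ga')$ elsewhere. Then $R_Q(f)=0$, so $H(f)\ge0$.
On the other hand $f+L(\cdot,\ga')\le0$ everywhere. Hence $H(f)=0$, the strategy $\ga'$ is optimal, and $Q$ is
maximizing. By (iii) the two losses agree on $\supp Q$, which is (N).

Now assume (N). By (C), some pair $(x,\ga)$ replicates $f$ on $\supp Q$.
Suppose that $f+L(\cdot,\ga')\le x'\le x$ on $\supp Q$. Then $L(\cdot,\ga')\le L(\cdot,\ga)$ there,
so by (N) we have $x'=x$, and $(x,\ga')$ also replicates $f$ on $\supp Q$.
This proves (i) and the inequality $H(f)\ge\max_QR_Q(f)$, and shows that (iii) follows from (ii).

We prove (ii) by induction on the height of the subgame. It is trivial at a terminal node.
Consider a subgame at a non-terminal node $\nu$. For a successor $\nu i$, an extreme law $Q$ starting at $\nu i$,
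and $c\in\Gamma$, let $F_{i,Q}(c)$ be the price $R_Q(f)$ in the subgame at $\nu i$ that arises when the control
$c$ is used at $\nu$. The controls in the subtrees of different successors are chosen independently.
So by the induction hypothesis the least capital that covers all exercise nodes after $\nu$ is
\begin{equation}
\label{eqinduction}
\inf_{c\in\Gamma}\,\max_{i,Q}F_{i,Q}(c),
\end{equation}
and it is attained by a strategy if this infimum is attained.

Attach the vector $\xi_{\nu i}$ to the index $(i,Q)$. Affinely independent vectors are distinct.
Hence the eligible sets and bases of this enlarged family are the sets $\{(i,Q_i):i\in I\}$, where $I$ is
respectively an eligible set or a base at $\nu$, and the $Q_i$ are arbitrary. We check the assumptions of
Theorem \ref{thminmax}.

Let $I$ be a base. Enlarge each $\supp Q_i$ to a complete submarket starting at $\nu i$. Together these form
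a complete submarket starting at $\nu$. By (C), some $(x,\ga)$ replicates $f$ on it.
Then $F_{i,Q_i}(\ga_\nu)=x$ for all $i\in I$, which is (a).

Let $I$ be eligible, and let $Q$ be the extreme law that uses $I$ at $\nu$ and $Q_i$ afterwards.
Any $c\in\Gamma$ can be continued to a strategy $\ga^c$ such that
\begin{equation}
\label{eqcontinue}
f+L(\cdot,\ga^c)=F_{i,Q_i}(c)\quad\text{on }\supp Q_i,\qquad i\in I.
\end{equation}
Condition (b) is therefore (N) applied to $\ga^c$ and $\ga^{c'}$.
Moreover, \eqref{eqcontinue} shows that the common value at an equalizing point is $R_Q(f)$.

By Theorem \ref{thminmax}, the infimum \eqref{eqinduction} is attained and equals the maximum of $R_Q(f)$
over the extreme laws that do not stop at $\nu$. If $\nu$ is an exercise node, the capital must also be at least
$f(\nu)+L(\nu,\ga)$. This number is fixed in the subgame, and it is $R_Q(f)$ for the law that stops at once.
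This proves (ii).
\end{proof}

\section{Transaction costs}
\label{seccosts}

Let $\Gamma=\R^J$, a control being the vector of the numbers of shares held. For an exercise node $e$, let
$\nu_0,\dots,\nu_m=e$ be the path leading to it, and write $\ga_l=\ga_{\nu_l}$ for $l<m$.
The trades are $\Delta\ga_l=\ga_l-\ga_{l-1}$, $l=0,\dots,m$, where $\ga_{-1}$ is a given initial holding and
$\ga_m=0$. We take
\[
L(e,\ga)=-\sum_{l<m}(\ga_l,S_{\nu_{l+1}}-S_{\nu_l})+g(e,\ga).
\]
About the total cost $g$ we assume only that, for some seminorms $\|\cdot\|_\nu$ on $\R^J$,
\begin{equation}
\label{eqLip}
|g(e,\ga')-g(e,\ga)|\le\sum_{l=0}^m\|\Delta\ga'_l-\Delta\ga_l\|_{\nu_l}.
\end{equation}
The final liquidation may be charged or free.

\begin{theorem}
\label{thcosts}
Assume \eqref{eqLip}, and suppose that
\begin{equation}
\label{eqround}
\max_{i\in I}\,\big[(\om,\xi_{\nu i})-\|\om\|_{\nu i}\big]>\|\om\|_\nu
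\end{equation}
for every non-terminal $\nu$, every eligible set $I$ at $\nu$ and every $\om\ne0$.
Then (C) and (N) hold, and hence so do statements (i)--(iii) of Theorem \ref{thmain}.
Moreover, the strategy replicating $f$ on $\supp Q$ is unique at the nodes through which $Q$ continues.
\end{theorem}

Condition \eqref{eqround} says that a portfolio bought at $\nu$ and sold one period later makes a profit,
net of the largest possible costs, after at least one jump in each eligible set.

\begin{proof}
An eligible set with at most $J$ elements spans a proper subspace, and a vector $\om$ orthogonal to it violates
\eqref{eqround}. So the eligible sets are exactly the bases, and the supports of extreme laws are exactly the sets of
end nodes of complete submarkets.

Fix a complete submarket in a subgame. Let $\NC$ be the set of nodes at which it continues and $E$ the set of its end nodes,
so that $\#E=1+J\,\#\NC$. We may assume that $\NC$ is not empty. For two strategies of the subgame put $\de=\ga'-\ga$, which
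vanishes before the subgame starts. By \eqref{eqLip} and the triangle inequality,
\[
L(e,\ga)-L(e,\ga')\ge P_e(\de):=\sum_{l<m}\big[(\de_l,S_{\nu_{l+1}}-S_{\nu_l})
-\|\de_l\|_{\nu_l}-\|\de_l\|_{\nu_{l+1}}\big].
\]
Suppose that $\de$ does not vanish on $\NC$. Follow the path to a node of least depth where $\de\ne0$.
From there on, use \eqref{eqround} to choose successors in the submarket that make the bracket positive whenever
$\de_l\ne0$. This gives $e\in E$ with $P_e(\de)>0$. By homogeneity and compactness there is $c>0$ such that
\begin{equation}
\label{eqcoercive}
\max_{e\in E}\,[L(e,\ga)-L(e,\ga')]\ge c\max_{\nu\in\NC}|\ga'_\nu-\ga_\nu|.
\end{equation}
If $L(\cdot,\ga)\le L(\cdot,\ga')$ on $E$, then $\ga=\ga'$ on $\NC$. This gives (N).

Next consider the continuous map
\[
\Psi:\R\times(\R^J)^{\NC}\to\R^E,\qquad \Psi(x,\ga)=(x-L(e,\ga))_{e\in E},
\]
between spaces of equal dimension. Labelling two points so that $x'\ge x$, we get from \eqref{eqcoercive}
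\[
\max_e|\Psi(x',\ga')_e-\Psi(x,\ga)_e|\ge|x'-x|+c\max_{\nu\in\NC}|\ga'_\nu-\ga_\nu|.
\]
Hence $\Psi$ is injective and has closed image. Its image is also open, by Brouwer's theorem on invariance of domain.
So $\Psi$ is a bijection, which gives (C) and the uniqueness.
\end{proof}

We first apply this to one period. For jumps $\xi_1,\dots,\xi_k$ put
\[
\ka_*=\min_I\,\min_{|\om|=1}\,\max_{i\in I}\,(\om,\xi_i).
\]
This is the radius of the largest ball centered at the origin that lies in the convex hull of every eligible set.

\begin{corollary}
\label{corone}
Let each $f(\xi_i,\cdot)$ be Lipschitz with constant $\ka<\ka_*$. Then for each eligible $I$ there is a unique
$\ga_I$ at which the numbers $f(\xi_i,\ga)-(\xi_i,\ga)$, $i\in I$, coincide, and
\[
\min_\ga\max_i\,[f(\xi_i,\ga)-(\xi_i,\ga)]=\max_I\E_If(\xi,\ga_I).
\]
The minimum is attained at a single point. For every $\ka>\ka_*$ this conclusion fails for some $f$ that is
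bounded below and has Lipschitz constant $\ka$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thcosts} with the zero seminorm at the root and $\ka|\cdot|$ at its successors.
The minimizer is unique because, by (iii), it equals $\ga_I$ for a maximizing $I$.

If $\ka>\ka_*$, there are an eligible $I$ and a unit vector $\om$ such that $c_i=(\om,\xi_i)-\ka<0$ for all $i\in I$.
Put $c_i=-1$ for $i\notin I$, and $f(\xi_i,\ga)=\ka|\ga|+c_i$.
The point $\om$ equalizes $I$ with common value $0$, whereas the maximum at $\ga=0$ is negative.
\end{proof}

Theorem 5.2 of \cite{Ko11} requires $\ka$ to be smaller than the distance from the origin to every hyperplane
through $J$ of the jumps. The least of these distances is at most $\ka_*$. It can be arbitrarily small while $\ka_*$ stays
bounded away from zero, as happens when two jumps in the plane approach a common ray.

\begin{remark}
The eligible sets need not be listed in order to find the minimizer. Let $\ga,\ga'$ solve the linear problem
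\eqref{eqlinear} for two payoffs at uniform distance $\eta$, with values $v,v'$.
On a maximizing set for the first payoff, $(\xi_i,\ga-\ga')\le\eta+v'-v$, whence $\ka_*|\ga-\ga'|\le\eta+v'-v$.
Adding the symmetric inequality gives $\ka_*|\ga-\ga'|\le\eta$.
So the map sending $\ga$ to the solution of the linear problem with payoff $f(\cdot,\ga)$ is a contraction with ratio
$\ka/\ka_*$. The minimizer in Corollary \ref{corone} is its fixed point, since there the maximum is attained on a whole
eligible set.
\end{remark}

Let us turn to the multiplicative model. In each of $n$ periods the price vector is multiplied coordinate-wise by one
of $\zeta_1,\dots,\zeta_k\in(0,\infty)^J$, and the bond by $\rho$. We assume that $\rho\1$ is interior to the convex hull of the
$\zeta_i$. The discounted jumps are $\xi_{\nu i}=S_\nu\circ(\zeta_i/\rho-\1)$, so the eligible sets are the same at all nodes.
We say that the costs have {\it marginal rate at most} $\be$ if \eqref{eqLip} holds with
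\[
\|x\|_\nu=\be\,|S_\nu\circ x|_1.
\]
Proportional costs of rate $\be$ have this property. So does any fee that is a $\be$-Lipschitz function of the total turnover
$\sum_l|S_{\nu_l}\circ\Delta\ga_l|_1$, such as a tariff with volume discounts.

\begin{theorem}
\label{thsharp}
Let $\be_*$ be given by \eqref{eqbetastar}. It is positive if and only if $\rho\1$ is not in the convex hull of
$J$ or fewer of the $\zeta_i$.

(i) If the costs have marginal rate at most $\be<\be_*$, the conclusions of Theorem \ref{thcosts} hold for every
horizon, all initial prices, every set of exercise nodes and every payoff.

(ii) If $\be>\be_*$, $n\ge2$ and the costs are proportional with rate $\be$, then some claim, exercised at time $n$ and
depending only on the first jump, is replicated on the support of an extreme law from a capital strictly greater than its
hedge price. Here the initial holding is zero.
\end{theorem}

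\begin{proof}
For an eligible $I$, the maximum in \eqref{eqbetastar} is non-negative. It is positive for all $\om\ne0$ exactly when
$I$ has $J+1$ elements. This proves the first claim.

(i) Take $S_\nu\circ\om$ as a new variable, again denoted by $\om$, and multiply \eqref{eqround} by $\rho$.
The condition then says that for each eligible $I$ and each $\om\ne0$ there is $i\in I$ with
\[
(\om,\zeta_i-\rho\1)>\be\sum_j|\om^j|(\zeta_i^j+\rho).
\]
This is equivalent to $\be<\be_*$.

(ii) There are an eligible $I$ and $\om\ne0$ such that
\[
\ell_i=\frac1\rho\Big[\be\sum_j|\om^j|(\zeta_i^j+\rho)-(\om,\zeta_i-\rho\1)\Big]>0,\qquad i\in I.
\]
Buy $\om^j/S_0^j$ shares of the $j$th stock at time $0$, close the position at time $1$, and make no further trades.
If the first jump is $i\in I$, the loss is $\ell_i$. Let $f=-\ell_i$ in this case, and $f=-1$ if the first jump is
not in $I$. Our strategy replicates $f$ from zero capital on the support of any extreme law that starts with $I$.
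But the strategy of never trading shows that $H(f)\le\max f<0$.
\end{proof}

Adding a constant makes the claim in (ii) positive. For one binomial stock,
\[
\be_*=\min\left\{\frac{u-\rho}{u+\rho},\frac{\rho-d}{\rho+d}\right\},
\]
which is a condition of the classical type for the optimality of replication. In general
\[
\be_*\ge\frac{\ka_*}{\sqrt J\,(\rho+\max_{i,j}\zeta_i^j)},
\]
where $\ka_*$ refers to the vectors $\zeta_i-\rho\1$.

\begin{remark}
Let $\zeta_i=\1+\sqrt\tau\,\phi_i$ and $\rho=1+r\tau$. Suppose that the origin is interior to the convex hull of the
$\phi_i$ and is not in the convex hull of any $J$ of them. Then $\be_*\ge c\sqrt\tau$ for small $\tau$, whatever the
number of periods. For $n=T/\tau$, the bound \eqref{eqoldbound} is exponentially small in $\tau^{-1/2}$.
\end{remark}

\begin{remark}
For American claims, \eqref{eqmain} involves only ordinary stopping times. For proportional costs of arbitrary size,
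randomized stopping times are needed in general \cite{CJ}.
\end{remark}

When each trade is charged separately, the formula becomes a recursion in which the current holding is not a state variable.

\begin{corollary}
\label{correc}
Assume \eqref{eqround}. Let exercise be possible only at terminal nodes, and let
$g=\sum_lg_{\nu_l}(\Delta\ga_l)$ with $|g_\nu(x)-g_\nu(y)|\le\|x-y\|_\nu$.
Put $c_e=f(e)$ and $\hat\ga_e=0$ at the terminal nodes. At any other node $\nu$ put
\[
F_i(\ga)=c_{\nu i}+g_{\nu i}(\hat\ga_{\nu i}-\ga)-(\ga,\xi_{\nu i}),
\]
let $\ga_I$ be the unique point equalizing the eligible set $I$, and define
\begin{equation}
\label{eqrec}
c_\nu=\max_I\E_I\big[c_{\nu i}+g_{\nu i}(\hat\ga_{\nu i}-\ga_I)\big],\qquad
\hat\ga_\nu=\ga_I\ \text{ for a maximizing } I.
\end{equation}
Then the capital needed at $\nu$ by an investor who holds $v$ is $c_\nu+g_\nu(\hat\ga_\nu-v)$.
The unique optimal control at $\nu$ is $\hat\ga_\nu$, whatever $v$ is.
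\end{corollary}

\begin{proof}
We use backward induction. If the claim holds at the successors of $\nu$, the capital needed at $\nu$ is
\[
\inf_\ga\max_i\,[F_i(\ga)+g_\nu(\ga-v)].
\]
Both with and without the term $g_\nu(\ga-v)$, this is a one-period game covered by Theorem \ref{thcosts}.
That term does not depend on $i$. So it changes neither the points $\ga_I$ nor the set of indices at which the maximum is attained for a given $\ga$.

Without the term, the value is $c_\nu$ and the minimizer is $\hat\ga_\nu$, where the maximum is attained on a whole eligible
set $I$. With the term, the maximum at $\hat\ga_\nu$ is $c_\nu+g_\nu(\hat\ga_\nu-v)$. This is the replication price for the same $I$,
so it is the value by \eqref{eqmain}. Uniqueness follows from statement (iii) of Theorem \ref{thmain} and the uniqueness of $\ga_I$.
\end{proof}

In particular, the finite formula for the interval model, \cite[Theorem 6.1]{Ko11}, extends to proportional costs for all horizons.

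\begin{corollary}
Let the $j$th growth factor range over $[d_j,u_j]$, where $0<d_j<\rho<u_j$, and let the payoff be a convex function of the terminal
prices. Let the costs be proportional with rate $\be<\be_*$, where $\be_*$ is computed from the vertices of the box
$\prod_j[d_j,u_j]$. Then the hedge price is given by the recursion \eqref{eqrec} on these vertices.
\end{corollary}

\begin{proof}
Let $V_m(z,y)$ be the capital needed at time $m$, where $z$ is the discounted price vector and $y$ is the vector of the amounts of
money held in the stocks. Then
\[
V_m(z,y)=\inf_w\Big\{\be|w-y|_1+\max_\zeta\big[V_{m+1}(\zeta\circ z/\rho,\zeta\circ w/\rho)-(w,\zeta/\rho-\1)\big]\Big\}.
\]
These functions are finite, being bounded below by the frictionless prices, and $V_n$ is jointly convex.
If $V_{m+1}$ is jointly convex, the bracket is convex in $(z,w)$ for fixed $\zeta$, and convex in $\zeta$ for fixed $(z,w)$.
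So $V_m$ is jointly convex and the maximum is attained at a vertex.
The interval and vertex models thus have the same price, and Corollary \ref{correc} applies.
\end{proof}

For one stock, such a reduction to extreme moves is known, see \cite{BDG}.

\section{Sub-modular payoffs}
\label{secsub}

We now return to the frictionless model, with growth factors in $\{d_j,u_j\}$. For convex payoffs it gives the same prices
as the interval model. Put
\[
p_j=\frac{\rho-d_j}{u_j-d_j}\in(0,1),\qquad s=p_1+\dots+p_J.
\]
Let $x\in\Z^J$ count the upward moves. For an undiscounted payoff $f$, let $F(x)$ be its value at the prices
$S_0^ju_j^{x_j}d_j^{\,n-x_j}$, $j=1,\dots,J$. By \eqref{eqlinear}, the hedge price is $\rho^{-n}(\TC^nF)(0)$, where
\[
(\TC F)(x)=\max\{\E F(x+Y):\ Y\text{ takes values in }\{0,1\}^J,\ \E Y=p\}.
\]
A function $F$ is {\it sub-modular} if $F(a\vee b)+F(a\wedge b)\le F(a)+F(b)$. On $\Z^J$ it suffices to check this
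for $a=x+e_i$, $b=x+e_j$ with $i\ne j$. If $f$ is sub-modular, so is $F$. This covers the option on the best of $J$
stocks and cash, the call on the maximum, and multiple-strike options.

\begin{theorem}
\label{thsub}
The operator $\TC$ preserves the class of sub-modular functions on $\Z^J$ if and only if
\[
J\le3,\quad\text{or}\quad s\le1,\quad\text{or}\quad s\ge J-1.
\]
In these cases, for a sub-modular payoff, the following formulas apply at every step of the iteration.

(i) If $s\le1$, then $(\TC F)(x)=(1-s)F(x)+\sum_jp_jF(x+e_j)$.

(ii) If $s\ge J-1$, then $(\TC F)(x)=(s-J+1)F(x+\1)+\sum_j(1-p_j)F(x+\1-e_j)$.

(iii) If $J=3$ and $1<s<2$, then, with $t_j=1-s+p_j$ and $t^\pm=\max(\pm t,0)$,
\begin{align*}
(\TC F)(x)={}&\sum_j\big[t_j^+F(x+e_j)+t_j^-F(x+\1-e_j)\big]\\
&+\frac12\Big(1-\sum_j|t_j|\Big)\max_j\big[F(x+e_j)+F(x+\1-e_j)\big].
\end{align*}
\end{theorem}

The one-step formulas are not new. Cases (i) and (ii) express the extremal property of mutually exclusive events
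\cite{DD}, and (iii) is a compact form of the three-term maximum of \cite{HuKo}, \cite{Ko11}.
What is new is that (iii) can be iterated, and that preservation fails in all remaining cases.

\begin{proof}
{\it The formulas.} Identify $\{0,1\}^J$ with the subsets of $\{1,\dots,J\}$, and let $F$ be sub-modular.
Among the maximizing laws at $x$, choose one that minimizes $\E(\#Y)^2$.
It cannot charge both $\emptyset$ and a set $A$ with $\#A\ge2$. Otherwise we could split $A$ into non-empty parts $A_1,A_2$ and
move a small mass from each of $\emptyset,A$ to each of $A_1,A_2$. This keeps the mean, does not decrease $\E F(x+Y)$, and
decreases $\E(\#Y)^2$. By passing to complements, we see that the law cannot charge both the full set and a set with at most $J-2$ elements.

Let $s\le1$. If $\emptyset$ is charged, then $\#Y\le1$ by the above. If it is not, then $\#Y=1$ because $\E\,\#Y=s\le1$.
In either case the mean determines the law, and we get (i). Case (ii) is symmetric.

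In case (iii), neither $\emptyset$ nor the full set is charged. Let $q_j$ and $q'_j$ be the masses at $e_j$ and $\1-e_j$.
For a probability on these six points, the condition $\E Y=p$ is equivalent to $q_j-q'_j=t_j$ for $j=1,2,3$.
Thus the masses $t_j^\pm$ are forced. The remaining mass may be divided freely among the three pairs, in equal parts
within each pair. This gives (iii).

{\it Preservation.} In cases (i) and (ii), $\TC F$ is a convex combination of translates of $F$, so it is sub-modular.
These cases include all $J\le2$.

Let $J=3$. Take $Y$ maximizing at $x$ and $Z$ maximizing at $x+e_1+e_2$.
Since $Y^3$ and $Z^3$ have the same law, we can couple $Y$ and $Z$ so that $Y^3=Z^3$. The vectors
\[
Y'=(Z^1,Y^2,Y^3),\qquad Z'=(Y^1,Z^2,Y^3)
\]
both have mean $p$. Put $a=x+e_1+Y'$ and $b=x+e_2+Z'$. As $1+Z^j\ge Y^j$, we have
\[
a\wedge b=x+Y,\qquad a\vee b=x+e_1+e_2+Z.
\]
Therefore
\[
(\TC F)(x)+(\TC F)(x+e_1+e_2)\le\E F(a)+\E F(b)\le(\TC F)(x+e_1)+(\TC F)(x+e_2).
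\]
The other pairs of coordinates are treated in the same way.

{\it Failure in the remaining cases.} Let $J\ge4$ and $1<s<J-1$. The reflection $x\mapsto-x$ preserves sub-modularity
and, up to a translation, replaces $p$ by $\1-p$. So we may assume that the two smallest $p_j$ have sum at most $1$.
Number the coordinates so that these are $p_3$ and $p_4$, and so that $p_2$ is the largest.

Start with $G=\{1\}$. Add the indices $5,6,\dots$ to $G$, one at a time, for as long as
\[
\sigma:=q_1+p_2+p_3+p_4\le1,\qquad\text{where }q_1=\sum_{j\in G}p_j.
\]
The process stops because $s>1$. If any index was added, the last one contributed at most $p_2$, so that
$q_1\le1-p_3-p_4$. In every case $q_1<1$ and $1<\sigma<3$.

Define $V$ on the subsets of $\{1,2,3,4\}$ by
\[
V(\emptyset)=0,\qquad V(\{3,4\})=V(\{1,2,3,4\})=4,\qquad V(A)=1+\#A\ \text{ otherwise}.
\]
This function is non-decreasing. It is also sub-modular: its second differences at sets of size $0$, $1$ and $2$ are at most
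$4-2-2+0$, $4-3-3+2$ and $4-4-4+4$ respectively.

For $x\in\Z^J$, let $A(x)$ contain $1$ if $x_j\ge1$ for some $j\in G$, and contain $l\in\{2,3,4\}$ if $x_l\ge1$.
Then $A(a\vee b)=A(a)\cup A(b)$ and $A(a\wedge b)\subset A(a)\cap A(b)$. Hence $F(x)=V(A(x))$ is sub-modular.

Since $V(A)\le1+\#A$ whenever $A$ contains $1$ or $2$,
\[
(\TC F)(e_1)\le2+\sigma-q_1,\qquad(\TC F)(e_2)\le2+\sigma-p_2.
\]
Taking the events $Y^3=1$ and $Y^4=1$ to be disjoint gives
\[
(\TC F)(e_1+e_2)\ge3+p_3+p_4.
\]

The point $(q_1,p_2,p_3,p_4)$ is interior to the polytope $\{y\in[0,1]^4:1\le\sum_ly_l\le3\}$.
The vertices of this polytope are the fourteen subsets of size $1$, $2$ or $3$.
So the point is the mean of a random set $A$ of one of these sizes that equals $\{3,4\}$ with positive probability.
This set can be realized as $A(Y)$ with $\E Y=p$. Indeed, when $1\in A$, put $Y^j=1$ for exactly one $j\in G$, chosen with
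probability $p_j/q_1$, and draw the coordinates outside $G\cup\{2,3,4\}$ independently.
It follows that $(\TC F)(0)>1+\sigma$. Altogether,
\[
(\TC F)(0)+(\TC F)(e_1+e_2)>4+\sigma+p_3+p_4\ge(\TC F)(e_1)+(\TC F)(e_2),
\]
so $\TC F$ is not sub-modular.
\end{proof}

\begin{remark}
Convexity of the payoff does not prevent this failure. The function $F$ above is a sub-modular function of the indicators of
$\{x_j\ge1\}$. Extend it multilinearly, and substitute smooth non-decreasing functions of the prices that agree with these
indicators on the lattice. The result is a sub-modular payoff with bounded second derivatives. Adding $\la|z|^2$, where $z$ is the price vector
and $\la$ is large, makes it convex and leaves the mixed differences of $\TC F$ unchanged.
We do not decide whether sub-modularity is lost for particular payoffs, such as the best of four stocks.
\end{remark}

\end{document}
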